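# Robust Misspecified Models with a Continuum of Actions and Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ba (2025) characterizes the finite models that survive Bayes factor comparisons when there are finitely many actions, and leaves continuous actions open. This paper removes both finiteness requirements. Under sticky switching, a totally bounded model is locally robust at a prior if and only if its squared forecast errors are summable with positive probability. Equivalently, learning can lead to a posterior at which it is globally robust. Suppose further that the agent is myopic, her payoff is strongly concave on a polyhedron of actions, and the environment is smooth of order $s\in(1,2]$ and identified at every action. If the covering numbers of the parameter space satisfy $\int_0^1 r^{2s-3}\log N(r)\,dr<\infty$, robustness at any prior depends only on the prior mass of self-confirming parameters. Local robustness holds exactly when this mass is positive, and global robustness exactly when it is at least the inverse of the switching threshold. The integral test is sharp. Every monotone entropy bound that fails it admits a model, with infinite-dimensional actions, whose parameters are all self-confirming and which is not locally robust at some full-support prior.

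## 1 Introduction

A wrong model can survive when the actions it recommends produce the data it expects. Ba (2025) makes this idea precise for an agent who replaces her model once the Bayes factor of a competitor exceeds a threshold $\alpha$. A model is *globally robust* if it can persist against every competitor, and *locally robust* if it can persist against every nearby one. With finitely many actions and parameters and $\alpha>1$, she shows that either property holds at some prior exactly when the model has a self-confirming equilibrium (SCE) that absorbs play with positive probability. Under a no-trap condition, global robustness holds exactly when the parameters supporting such equilibria have prior mass at least $1/\alpha$.

These arguments use the fact that play eventually stays in the equilibrium support. An agent who chooses effort or a price from an interval typically approaches her equilibrium action without reaching it. Each period then leaves a small forecast error for a competitor to exploit. Do these errors add up to enough evidence to overturn the model? Ba leaves this question open and suggests that the answer turns on the speed of convergence (her Remark 2 and footnote 27).

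I give three results. Theorem 1 extends the equivalence between local and global robustness to standard Borel action spaces, totally bounded models and arbitrary policies, for $\alpha>1$. The relevant notion of accuracy is that squared forecast errors be summable with positive probability.

Theorem 2, the main result, expresses robustness in terms of primitives. It concerns *regular* environments. These are smooth of order $s\in(1,2]$ and identified at every action, and the agent myopically maximizes a strongly concave payoff over finitely many polyhedra. Let $C$ be the set of parameters whose optimal actions are all self-confirming, and let $N(r)$ be the covering number of the parameter space. If

$$\int_0^1 r^{2s-3}\log N(r)\,dr<\infty, \tag{1}$$

then Table 1 applies to every prior $\pi$ that gives no mass to ties between self-confirming and other actions. Condition (1) holds in every finite dimension and for many nonparametric classes.

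| Switching threshold | Globally robust if and only if | Locally robust if and only if |
|---|---|---|
| $\alpha>1$ | $\pi(C)\ge 1/\alpha$ | $\pi(C)>0$ |
| $\alpha=1$ | $\pi(C)=1$ | $\pi(C)=1$ |

*Table 1: Robustness of regular models that satisfy (1).*

Theorem 3 shows that (1) cannot be weakened within the class of regular environments, which allows infinite-dimensional actions. Beyond that boundary, a model can be abandoned almost surely even though every parameter is self-confirming and an agent who never switched would converge to an SCE.

After a review of related work, Section 2 gives an example and Section 3 sets out the framework. Section 4 states the theorems. Section 5 applies them to over- and underconfidence, Section 6 gives extensions, and Section 7 concludes. Proofs are in the appendices.

**Related Literature.** The framework and both robustness notions are due to Ba (2025). I also borrow three of her devices: bounding the Bayes factor by Ville's inequality, mixing predictions toward the truth, and building a competitor from the self-confirming parameters. She reports that her online appendix relaxes finiteness of the parameter space for most results. I have not seen that section and claim no priority for infinite parameter spaces combined with finitely many actions.

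Jin (2026) studies analytic finite-dimensional models with smooth priors. With exogenous data, he shows that Ba's switcher, choosing between two correctly specified models, settles on the one with the smaller learning coefficient. Here data are endogenous, priors are arbitrary, and the model faces all competitors. Heidhues, Kőszegi, and Strack (2018) and Kaji, Kandori, and Yamamoto (2026) study learning with continuous actions by an agent who keeps one model.

The link between summable Hellinger distances and absolute continuity is due to Kabanov, Liptser, and Shiryaev (1977). It is closely related to merging of opinions (Blackwell and Dubins, 1962; Kalai and Lehrer, 1993). The local competitor in Theorem 1 uses the censored likelihood ratio of Huber (1965); see Saha and Ramdas (2024) for sequential versions. Bounding posterior dispersion by entropy follows Le Cam (1973) and Ghosal, Ghosh, and van der Vaart (2000). The role of second-order errors parallels semiparametric estimation (Newey, 1994).

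## 2 Motivating Example

Take Ba's overconfident artist, and let her choose effort $a$ from the interval $[0,2]$. Sales equal $2(a+1)$ plus standard normal noise. She believes that mean sales are $(a+2)\omega$, and her prior on demand $\omega$ is uniform on $[1,3/2]$. A demand level is self-confirming if the effort it induces satisfies

$$(a+2)\,\omega=2(a+1). \tag{2}$$

First let effort cost $a(a+1/2)$, as in the original example. Optimal effort is $(\omega-1/2)/2$, and (2) has the single solution $\omega\approx1.14$. Although an SCE exists, Theorem 2 implies that the model is not locally robust at any threshold. Informally, an estimation error of order $t^{-1/2}$ causes a forecast error of the same order, and the squares of these errors have an infinite sum.

Now let effort cost $2a-2\log(1+a/2)$. The first-order condition is then exactly (2), so every demand level is self-confirming. The artist remains uncertain about demand and keeps revising her effort. Each revision, however, moves actual and predicted mean sales together, and only a second-order error remains. Theorem 2 implies that the model is globally robust at every threshold.

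The second cost function is special, because it makes the whole interval self-confirming. In general the self-confirming set may be curved or nowhere dense, and the posterior mean need not lie in it. Theorem 2 shows that only its prior mass matters.

## 3 Framework

### 3.1 Basic Setup

**Objective Environment.** In each period $t=0,1,\ldots$ the agent chooses $a_t\in\mathcal A$, observes $y_t\in\mathcal Y$, and receives $u(a_t,y_t)$. Both spaces are standard Borel, and $\nu$ is a $\sigma$-finite measure on $\mathcal Y$. A *data-generating process* (DGP) assigns to each action a distribution $Q(a)$ with a strictly positive, jointly measurable $\nu$-density $q(y|a)$. Outcomes follow the true DGP $Q^*$.

**Subjective Models.** A model $\theta$ consists of a standard Borel parameter space $\Omega$ and DGPs $Q(\cdot,\omega)$ with jointly measurable densities $q(y|a,\omega)$. It comes with a prior $\pi$ and a measurable policy $f:\Delta\Omega\to\mathcal A$. The *true model* contains only $Q^*$.

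Let $\pi_t$ be the posterior at the start of period $t$, and let $Q_\mu(a)=\int Q(a,\omega)\,\mu(d\omega)$ be the prediction under belief $\mu$. The Hellinger distance $h$ is given by $h(P,P')^2=\int(\sqrt p-\sqrt{p'})^2d\nu$. Define the *forecast error* and the event that its squares are summable:

$$e_t=h\big(Q_{\pi_t}(a_t),Q^*(a_t)\big),\qquad S=\Big\{\sum_t e_t^2<\infty\Big\}.$$

### 3.2 The Switcher's Problem

A *$\theta$-modeler* always plays $f(\pi_t)$. A *switcher* also updates a competitor $\theta'$, which has its own prior and policy. Write

$$\ell_t(\theta)=\int\prod_{\tau<t}q(y_\tau|a_\tau,\omega)\,\pi(d\omega),\qquad \lambda_t=\ell_t(\theta')/\ell_t(\theta).$$

The switcher starts with $\theta$. Given a threshold $\alpha\ge1$, she moves to $\theta'$ when $\lambda_t>\alpha$ and returns when $\lambda_t<1/\alpha$. In each period she follows the policy of her current model. Switching is *sticky* if $\alpha>1$.

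### 3.3 Persistence and Robustness

Model $\theta$ *persists* against $\theta'$ if, with positive probability under $Q^*$, the switcher uses $\theta$ in all sufficiently late periods.

The distance between two DGPs is the supremum over actions of the total variation distance between their outcome distributions. A competitor is *$\epsilon$-close* if two conditions hold. First, each DGP of either model is within $\epsilon$ of some DGP of the other. Second, the priors can be coupled so that the two DGPs drawn are within $\epsilon$ outside an event of probability at most $\epsilon$.

**Definition 1.** Model $\theta$ is *globally robust at $\pi$* if it persists against every competitor. It is *locally robust at $\pi$* if, for some $\epsilon>0$, it persists against every $\epsilon$-close competitor.

### 3.4 Discussion of Assumptions

The two closeness conditions are Ba's Hausdorff and Prokhorov conditions. Between outcome distributions she uses the Prokhorov distance and lists total variation as an alternative. I use total variation, which gives the same notion when $\mathcal Y$ is finite.

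Competitors may have infinite parameter spaces and arbitrary measurable policies, which makes robustness harder to attain. The competitors that I construct to defeat a model do so under every policy, and they are finite whenever $\theta$ is finite.

## 4 Main Results

### 4.1 Which Models Can Be Robust?

A model is *totally bounded* if, for each $\epsilon>0$, its parameter space splits into finitely many Borel sets such that the DGPs in each set are within $\epsilon$ of one another.

**Theorem 1.** *Let $\alpha>1$ and let $\theta$ be totally bounded. For any policy and any prior $\pi$, the following are equivalent:*

*(i) Model $\theta$ is locally robust at $\pi$.*

*(ii) A $\theta$-modeler with prior $\pi$ has $\sum_te_t^2<\infty$ with positive probability.*

*(iii) For some date $T$, on an event of positive probability, $\theta$ is globally robust at the $\theta$-modeler's posterior $\pi_T$.*

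Posteriors have the same null sets as the prior. Hence, among priors with given null sets, some prior makes $\theta$ globally robust if and only if some prior makes it locally robust.

In Ba's finite setting, (ii) holds at some full-support prior exactly when there is a *p-absorbing* SCE, meaning one whose support eventually contains all of a $\theta$-modeler's actions with positive probability. Absorption keeps the likelihood ratio of $\theta$ to the truth bounded away from zero, which gives (ii) by Lemma 1 below. The converse follows from (iii) and her Lemma 1. Thus Theorem 1 extends her Theorem 1.

The delicate step is from (i) to (ii). The true model detects any errors whose squares are not summable, but it need not be close to $\theta$. I construct finitely many nearby DGPs that detect the same errors, however slowly their sum diverges.

### 4.2 When Are Models Robust?

Condition (ii) refers to the learning process. To express it through primitives, I require predictions to be approximately affine on small sets.

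**Definition 2.** Let $s\in[1,2]$. Let $F$ map a closed convex set into a Hilbert space, or into outcome distributions with distance $h$. Then $F$ is *$s$-smooth* if on each bounded set it is Lipschitz and there is a constant $L$ such that

$$\operatorname{dist}\big(\mathbb EF(X),F(\mathbb EX)\big)^2\le L\,\mathbb E|X-\mathbb EX|^{2s}$$

for every random element $X$ of that set. For distributions, $\mathbb EF(X)$ is the mixture.

Normal families whose mean has a Hölder derivative of order $s-1$ are $s$-smooth. Twice differentiable log-densities with a suitable envelope are 2-smooth. Lemma 7 verifies both claims.

**Definition 3.** Given $Q^*$ and $u$, model $\theta$ is *$s$-regular* if the following hold.

(i) The action set is a disjoint union of finitely many nonempty polyhedra $A_j$, each defined by finitely many weak linear inequalities in a separable Hilbert space. The set $\Omega$ is compact. It lies in a finite union $K$ of disjoint compact convex subsets $K_i$ of a separable Banach space, and $Q(a,x)$ is defined for all $x\in K$.

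(ii) There are $c,L>0$ with $c|x-x'|\le h(Q(a,x),Q(a,x'))\le L|x-x'|$ for all $a\in\mathcal A$ and $x,x'\in K$.

(iii) The expected payoff $U(a,x)=\int u(a,y)\,q(y|a,x)\,\nu(dy)$ is Lipschitz on bounded subsets of $A_j\times K$. It has a gradient $\nabla U$ in $a$, and for some $\kappa>0$,
$$\langle\nabla U(a,x)-\nabla U(a',x),a-a'\rangle\le-\kappa|a-a'|^2\quad\text{for }a,a'\in A_j.$$
The policy is myopic: $f(\mu)$ maximizes $\int U(a,\omega)\,\mu(d\omega)$.

(iv) The maps $Q$ and $\nabla U$ are $s$-smooth on each $A_j\times K_i$, and $Q^*$ is $s$-smooth on each $A_j$.

Points, intervals, simplices and whole Hilbert spaces are polyhedra, and corner solutions are allowed. Condition (ii) is a uniform version of Ba's identifiability, and it implies total boundedness. With finitely many actions, every finite identifiable model with a myopic policy is $s$-regular: take all the $A_j$ and $K_i$ to be points.

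An action $a$ is *self-confirming at $\omega$* if $Q(a,\omega)=Q^*(a)$. A parameter is *consistent* if every maximizer of $U(\cdot,\omega)$ is self-confirming at $\omega$. It is *ambiguous* if some maximizers are self-confirming and others are not. Let $C\subseteq\Omega$ be the set of consistent parameters. Let $N(r)$ be the least number of sets of diameter at most $r$ that cover $\Omega$.

**Theorem 2.** *Let $\theta$ be $s$-regular for some $s\in(1,2]$, and suppose that (1) holds. Let $\pi$ be any prior that gives probability zero to ambiguous parameters. Then:*

*(i) For $\alpha\ge1$, $\theta$ is globally robust at $\pi$ if and only if $\pi(C)\ge1/\alpha$.*

*(ii) For $\alpha>1$, $\theta$ is locally robust at $\pi$ if and only if $\pi(C)>0$.*

*(iii) For $\alpha=1$, $\theta$ is locally robust at $\pi$ if and only if $\pi(C)=1$.*

When $\mathcal A$ is a single polyhedron, optimal actions are unique, so the theorem covers every prior. In the finite case, Ba's no-trap condition can replace the restriction on ambiguous parameters (Remark 1 in Appendix A). The conclusions are then those of her Theorems 2 and 3.

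The proof begins with a belief concentrated on $C$, for which the same action constraints bind throughout. Each parameter it weights predicts correctly at its own optimal action. Averaging these identities cancels the first-order forecast error and leaves an error of order $s$ in the dispersion of the belief. Condition (1) makes the squares of these errors summable.

The actual posterior also puts weight outside $C$, which shifts the action at first order. I control this shift by comparing the agent with an observer who is told that the parameter lies in the relevant part of $C$. By absolute continuity, the gaps between their forecasts are square-summable. Identifiability carries this over to their estimates and hence to their actions.

It follows that a $\theta$-modeler assigns *subjective* probability exactly $\pi(C)$ to the event $S$. She assigns probability less than $1/\alpha$ to the Bayes factor ever exceeding $\alpha$. Subjective and true probabilities have the same null sets within $S$, so $\pi(C)\ge1/\alpha$ suffices.

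**Corollary 1.** *Let $\alpha>1$, let $\mathcal A$ be a single polyhedron, and let $\theta$ be $s$-regular with $s\in(1,2]$ and satisfy (1). Either form of robustness holds at some full-support prior if and only if $C\neq\emptyset$. If $\Omega\subset\mathbb R^d$, either form holds at some prior with a Lebesgue density if and only if $C$ has positive Lebesgue measure.*

Necessity is immediate from Theorem 2. For sufficiency, place mass at least $1/\alpha$ on $C$.

### 4.3 How Large Can the Model Be?

If $\log N(r)$ is of order $r^{-p}$, condition (1) reads $p<2(s-1)$. The next result shows that the integral test is exact, including at the critical exponent.

**Theorem 3.** *Let $s\in[1,2]$. Let $\Lambda:(0,1]\to[0,\infty)$ be nonincreasing and unbounded, with $\int_0^1r^{2s-3}\Lambda(r)\,dr=\infty$. There are an environment with $\mathcal A=\ell^2$, an $s$-regular model $\theta$ with $\log N\le\Lambda$ on $(0,1]$, and a full-support prior $\pi$ such that:*

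*(i) Every parameter is consistent. A $\theta$-modeler's belief converges almost surely to a point mass, and her action converges to the corresponding optimal action.*

*(ii) For every $\alpha\ge1$, $\theta$ is not locally robust at $\pi$ and does not persist against the true model.*

At $s=1$ every unbounded nonincreasing $\Lambda$ qualifies, so Lipschitz continuity is insufficient however slowly the entropy bound grows. At $s=2$ the true mean outcome can be taken to be quadratic in the action, so additional derivatives do not move the boundary.

Among finite models without traps, those whose parameters are all consistent are globally robust at every prior and threshold. Theorem 3 identifies a separate cost of complexity. A large model can be learned so slowly that the evidence accumulated on the way to equilibrium is unbounded.

## 5 Application: Over- and Underconfidence

I now consider the continuous-action case of Ba's Section 5.2, with normal noise. Effort lies in a compact interval. The outcome, which is also the payoff, is $g(a,b^*,\omega^*)$ plus standard normal noise. On a compact box of efforts, abilities and fundamentals, $g$ is three times continuously differentiable, with

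$$g_{aa}<0,\qquad g_b>0,\qquad g_\omega>0,\qquad g_{a\omega}>0,\qquad g_{ab}\le0.$$

The agent is certain that her ability is $\hat b$ and has a prior on a compact set $\Omega$ of fundamentals. She is myopic, and $a(\omega)$ denotes her optimal effort at $\omega$.

**Proposition 1.** *The conclusions of Theorem 2 hold at every prior, with*
$$C=\{\omega\in\Omega: g(a(\omega),\hat b,\omega)=g(a(\omega),b^*,\omega^*)\}.$$

*(i) If $\hat b\le b^*$, then $C$ has at most one element, and the model is not locally robust at any atomless prior.*

*(ii) There are specifications with $\hat b>b^*$ and $\Omega$ a nondegenerate interval in which the model is globally robust at every prior and every $\alpha\ge1$.*

Ba suggests that robustness in this setting likely depends on the local curvature of the optimal action and inference curves. Under the assumptions above, it depends only on the prior mass of their intersection. When intersections are isolated, both biases need a prior atom at an equilibrium. An asymmetry remains because only overconfidence allows the curves to coincide on an interval.

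## 6 Extensions

**Multiple Competing Models.** Suppose that there are $k$ competitors and that the agent leaves $\theta$ exactly when some Bayes factor against it exceeds $\alpha$. Any measurable rule may govern which competitor she adopts and when she returns. Ba gives a sufficient condition for robustness at some prior and an example of failure. For atomless priors there is an exact bound.

**Proposition 2.** *Under the hypotheses of Theorem 2, $\theta$ persists against every list of $k$ competitors if $\pi(C)\ge k/\alpha$. If $\pi$ has no atoms in $C$, this condition is also necessary.*

**Forward-Looking Agent.** Theorem 1 allows any measurable policy that depends on the current belief. It therefore covers stationary policies that maximize discounted payoffs within a model. The proof of Theorem 2 uses myopia.

## 7 Concluding Remarks

In regular environments, the prior mass of consistent parameters governs robustness well beyond finite models, and condition (1) marks how far this extends. Two questions remain open. The counterexamples use infinite-dimensional actions, and a weaker entropy condition may suffice when actions are finite-dimensional. Theorem 2 also requires identification at each action. It does not cover, for instance, a demand curve with unknown slope and intercept, although Theorem 1 does when prices and coefficients are bounded and noise is normal.

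## A Auxiliary Definitions and Results

### A.1 Probability Measures

A *strategy* is a sequence of measurable maps from past outcomes to actions. Both the $\theta$-modeler and the switcher follow strategies. Given a strategy, $\mathcal F_t$ is generated by $y_0,\ldots,y_{t-1}$, $\mathbb P^*$ is the true law of the history, and $\ell_t^*$ is the true likelihood.

For a prior $\rho$, let $\mathbb P^\rho$ be the joint law of a parameter $\omega\sim\rho$ and a history generated by $\omega$ under the same strategy. I use the same symbol for its marginal on histories. The notation $\lesssim$ means inequality up to a constant that does not depend on beliefs or dates.

### A.2 Lemmas for General Models

The first lemma is the criterion of Kabanov, Liptser, and Shiryaev (1977). I include a short proof.

**Lemma 1.** *Fix a strategy and two models with priors. Let $P,P'$ be their laws on histories, $h_t$ the Hellinger distance between their period-$t$ predictions, and $Z_t$ the likelihood ratio of $P'$ to $P$ on $\mathcal F_t$. Let $S'=\{\sum h_t^2<\infty\}$.*

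*(a) $P$-almost surely, $Z_t$ has a finite limit, which is positive exactly on $S'$.*

*(b) $P$ and $P'$ have the same null sets within $S'$.*

*(c) If $P\ll P'$, then $P(S')=1$.*

*Proof.* Under $P$, $Z_t$ is a positive martingale and so converges. Put $\xi_t=\sqrt{Z_{t+1}/Z_t}-1>-1$. Then
$$\mathbb E[\xi_t|\mathcal F_t]=-h_t^2/2,\qquad \mathbb E[\xi_t^2|\mathcal F_t]=h_t^2.$$
Thus $\sqrt{Z_t}/\prod_{\tau<t}(1-h_\tau^2/2)$ is a positive martingale. It converges, which forces $Z_\infty=0$ off $S'$. On $S'$ the conditional means and second moments are summable, so $\sum\xi_t$ and $\sum\xi_t^2$ converge almost surely. Hence $\prod(1+\xi_t)>0$ there. This proves (a).

Fatou's lemma gives $P'(B)\ge\int_BZ_\infty\,dP$ for $B\in\bigcup_t\mathcal F_t$, and a monotone class argument extends this to all events. So $P'(B)=0$ implies $P(B\cap S')=0$. Symmetry gives (b).

By (a) with the roles reversed, $P'(Z_t\to0)=0$. If $P\ll P'$, then $P(Z_t\to0)=0$ as well, which gives (c). ∎

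**Lemma 2.** *If $\mathbb P^\pi(S)\ge k/\alpha$ under the $\theta$-modeler's strategy, then against any $k$ competitors the switcher never leaves $\theta$ with positive true probability.*

*Proof.* Under this strategy, each Bayes factor is a positive $\mathbb P^\pi$-martingale starting at 1. Let $\tau$ be the first date at which it exceeds $\alpha$. Optional stopping gives $\mathbb E^\pi[\lambda_\tau;\tau<\infty]\le1$. Since $\lambda_\tau>\alpha$, we obtain the strict inequality $\mathbb P^\pi(\tau<\infty)<1/\alpha$.

Hence the event that $S$ occurs and no Bayes factor ever exceeds $\alpha$ has positive $\mathbb P^\pi$-probability. By Lemma 1(b) it has positive true probability. On this event the switcher acts as the $\theta$-modeler does. ∎

**Lemma 3.** *Let $\theta$ be totally bounded and $\epsilon\in(0,1)$. There are finitely many DGPs, each within $2\epsilon$ of a DGP of $\theta$, whose average likelihood $\ell_t^\epsilon$ has the following property. Under every strategy, $\ell_t^\epsilon/\ell_t(\theta)\to\infty$ $\mathbb P^*$-almost surely off $S$.*

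*Proof.* Split $\Omega$ into nonempty Borel sets $B_1,\ldots,B_n$, each of diameter at most $\epsilon$ in the distance between DGPs. Choose $\omega_j\in B_j$. Fix $j$ and $a$, and write $p=q(\cdot|a,\omega_j)$ and $p^*=q^*(\cdot|a)$.

**Step 1.** I construct a positive density $r$ within $\epsilon$ of $p$ such that
$$\int (p^*/r)\,q\,d\nu\le1\quad\text{for every density }q\text{ within }\epsilon\text{ of }p. \tag{3}$$
If $p^*$ is within $\epsilon$ of $p$, take $r=p^*$. Otherwise, continuity gives constants $0<c_-<1<c_+$ with
$$\int(p-p^*/c_-)_+\,d\nu=\epsilon=\int(p^*/c_+-p)_+\,d\nu.$$
Each integral is strictly monotone in its constant wherever it is positive. The constants are therefore unique and measurable in $a$.

Let $w$ be $p^*/p$ truncated to $[c_-,c_+]$, and put $r=p^*/w$. Passing from $p$ to $r$ removes mass $\epsilon$ where $w=c_-$ and adds mass $\epsilon$ where $w=c_+$. So $r$ is a density within $\epsilon$ of $p$. For any $q$ within $\epsilon$ of $p$,
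$$\int wq\,d\nu\le\int wp\,d\nu+\epsilon(c_+-c_-)=\int wr\,d\nu=1.$$

**Step 2.** Step 1 defines a DGP $r_j$ for each $j$. Let $L_{j,t}$ be its likelihood. By (3),
$$L_{j,t}^{-1}\int_{B_j}\prod_{\tau<t}q(y_\tau|a_\tau,\omega)\,\pi(d\omega)$$
is a nonnegative $\mathbb P^*$-supermartingale, so it is almost surely bounded. Summing over $j$, there is a finite random $X>0$ such that for all $t$,
$$Z_t:=\ell_t(\theta)/\ell_t^*\le X\max_jL_{j,t}/\ell_t^*.$$

The required DGPs are $(1-\epsilon)r_j+\epsilon q^*$. Their densities are at least $r_j^{1-\epsilon}(q^*)^\epsilon$, so $\ell_t^\epsilon/\ell_t^*\ge n^{-1}(Z_t/X)^{1-\epsilon}$. Therefore
$$\ell_t^\epsilon/\ell_t(\theta)\ge n^{-1}X^{\epsilon-1}Z_t^{-\epsilon}.$$
By Lemma 1(a), $Z_t\to0$ almost surely off $S$. ∎

### A.3 Lemmas for Regular Models

In this subsection $\theta$ is $s$-regular with $s>1$, and (1) holds. Measure the dispersion of a belief by
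$$v(\mu)=\Big(\iint|x-x'|^{2s}\,\mu(dx)\,\mu(dx')\Big)^{1/2}.$$

**Lemma 4.** *For every prior $\rho$ on $\Omega$ and every strategy, $\mathbb P^\rho$-almost surely, $\sum_tv(\rho_t)^2<\infty$ and $\rho_t\to\delta_\omega$ weakly.*

*Proof.* Draw $\omega_t'$ from $\rho_t$, independently of $\omega$ given $\mathcal F_t$. Choose $\gamma\in(0,1/2)$ with $c(1-2\gamma)-2L\gamma\ge c/2$. Given $r>0$, partition $\Omega$ into at most $N(\gamma r)$ Borel sets $B_i$ of diameter at most $\gamma r$. Discard those of prior mass zero. Let $w_i=\rho(B_i)$, and let $\ell_t^i$ be the likelihood under the prior $\rho(\cdot|B_i)$.

Suppose $B_i$ and $B_k$ contain points more than $r$ apart. Hellinger balls are convex. By Definition 3(ii), any mixture over $B_i$ and any mixture over $B_k$ therefore give predictions at least $cr/2$ apart at every action. Integrating out one outcome at a time gives
$$\int\sqrt{\ell_t^i\ell_t^k}\,d\nu^{\otimes t}\le e^{-c^2r^2t/8}.$$
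Consequently,
$$\mathbb P^\rho(\omega\in B_i,\ \omega_t'\in B_k)=\int\frac{w_i\ell_t^i\,w_k\ell_t^k}{\sum_mw_m\ell_t^m}\,d\nu^{\otimes t}\le\sqrt{w_iw_k}\,e^{-c^2r^2t/8}.$$

Since $\sum_{i,k}\sqrt{w_iw_k}\le N(\gamma r)$,
$$\sum_{t\ge0}\mathbb P^\rho(|\omega-\omega_t'|>r)\le\sum_{t\ge0}\min\{1,N(\gamma r)e^{-c^2r^2t/8}\}\le1+\frac{8(1+\log N(\gamma r))}{c^2r^2}.$$
Multiply by $2sr^{2s-1}$ and integrate from zero to the diameter of $\Omega$. By (1) and $s>1$, we get $\sum_t\mathbb E|\omega-\omega_t'|^{2s}<\infty$. The $t$-th term equals both $\mathbb Ev(\rho_t)^2$ and $\mathbb E\int|x-\omega|^{2s}\rho_t(dx)$. Both claims follow. ∎

For a belief $\mu$, let $M(\mu)$ be its mean conditional on the set $K_i$ of largest probability, with ties broken by index. Let $a^j(\mu)$ be the unique maximizer of expected payoff on $A_j$, and write $a^j(x)=a^j(\delta_x)$. Define
$$e^j(\mu)=h\big(Q_\mu(a^j(\mu)),Q^*(a^j(\mu))\big),\qquad H^j(x)=e^j(\delta_x).$$

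Partition $\{\omega\in\Omega:H^j(\omega)=0\}$ according to the set $K_i$ containing $\omega$ and the set of constraints binding at $a^j(\omega)$. Call the resulting finitely many Borel sets the *$j$-classes*.

**Lemma 5.** *The actions $a^j(\mu)$ are bounded uniformly in $\mu$, and $H^j$ is Lipschitz on $K$. Moreover:*

*(a) $h(Q_\mu(a),Q(a,M(\mu)))\lesssim v(\mu)$, uniformly over bounded sets of actions.*

*(b) $|e^j(\mu)-H^j(M(\mu))|\lesssim v(\mu)$.*

*(c) If $\mu$ is concentrated on a $j$-class, then $H^j(M(\mu))\lesssim v(\mu)$.*

*Proof.* Let $\phi$ be the expected payoff under some belief, and let $\hat a$ be its maximizer on $A_j$. Suppose that $a'\in A_j$ and a vector $z$ satisfy $\langle z,a-a'\rangle\le0$ for all $a\in A_j$. Strong concavity and the first-order condition at $\hat a$ give
$$\kappa|\hat a-a'|^2\le\langle\nabla\phi(a')-\nabla\phi(\hat a),\hat a-a'\rangle\le\langle\nabla\phi(a')-z,\hat a-a'\rangle.$$
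Hence
$$\kappa|\hat a-a'|\le|\nabla\phi(a')-z|. \tag{4}$$

Fixing $a'$ and taking $z=0$ shows that the maximizers are bounded. Taking $\phi=U(\cdot,x)$, $a'=a^j(x')$ and $z=\nabla U(a',x')$ shows that $a^j$ is Lipschitz on each $K_i$, and hence so is $H^j$. The sets $K_i$ are a positive distance apart, so both maps are Lipschitz on $K$.

*Parts (a) and (b).* The heaviest set $K_i$ has probability bounded away from zero and is separated from the others. Thus the mass outside it is $\lesssim v(\mu)^2$. By Jensen's inequality, the conditional mean of $|x-M(\mu)|^{2s}$ on it is also $\lesssim v(\mu)^2$.

Conditioning on this set changes the prediction by $\lesssim v(\mu)$ in Hellinger distance, so $s$-smoothness gives (a). The same argument gives
$$\Big|\int\nabla U(a,x)\,\mu(dx)-\nabla U(a,M(\mu))\Big|\lesssim v(\mu).$$
By (4), $|a^j(\mu)-a^j(M(\mu))|\lesssim v(\mu)$. Part (b) follows from (a) and the Lipschitz continuity of $Q$ and $Q^*$.

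*Part (c).* Draw $\omega$ from $\mu$ and put $X=(a^j(\omega),\omega)$. Its mean is $(\bar a,M)$, where $M=M(\mu)$, and $\mathbb E|X-\mathbb EX|^{2s}\lesssim v(\mu)^2$.

Every constraint that binds at $a^j(\omega)$ binds throughout the class, and so binds at $\bar a$. For any $a\in A_j$, a small step from $a^j(\omega)$ in the direction $a-\bar a$ is therefore feasible. Optimality gives $\langle\nabla U(X),a-\bar a\rangle\le0$.

Apply (4) with $\phi=U(\cdot,M)$, $a'=\bar a$ and $z=\mathbb E\nabla U(X)$. Smoothness of $\nabla U$ yields $|a^j(M)-\bar a|\lesssim v(\mu)$.

Since $H^j$ vanishes on the class, $\mathbb EQ(X)=\mathbb EQ^*(a^j(\omega))$. By smoothness, the left side is within a constant times $v(\mu)$ of $Q(\bar a,M)$, and the right side is within a constant times $v(\mu)$ of $Q^*(\bar a)$. Replacing $\bar a$ by $a^j(M)$ proves (c). ∎

**Lemma 6.** *Let $\pi$ give probability zero to ambiguous parameters. Fix any strategy, and let $E$ be the event that $a_t=f(\pi_t)$ for all large $t$.*

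*(a) $\mathbb P^\pi$-almost surely on $E$, the event $S$ occurs if and only if $\omega\in C$.*

*(b) For any finite Borel partition $C_1,\ldots,C_k$ of $C$, $\max_i\pi_t(C_i)\to1$ $\mathbb P^*$-almost surely on $E\cap S$. If $\pi(C)=0$, then $\mathbb P^*(E\cap S)=0$.*

*Proof.* Take a $j$-class $D$ with $\pi(D)>0$, and put $\rho=\pi(\cdot|D)$. Then $\mathbb P^\rho\ll\mathbb P^\pi$. By Lemmas 1(c) and 4, the three sequences
$$h_t=h(Q_{\rho_t}(a_t),Q_{\pi_t}(a_t)),\qquad v(\rho_t),\qquad v(\pi_t)$$
are square-summable $\mathbb P^\rho$-almost surely.

On $E$ the actions eventually lie in a fixed bounded set. Definition 3(ii) and Lemma 5(a) then give, for large $t$,
$$|M(\pi_t)-M(\rho_t)|\lesssim h_t+v(\rho_t)+v(\pi_t).$$
Using Lemma 5(b), the Lipschitz continuity of $H^j$, and Lemma 5(c),
$$e^j(\pi_t)\lesssim v(\pi_t)+|M(\pi_t)-M(\rho_t)|+H^j(M(\rho_t))\lesssim h_t+v(\rho_t)+v(\pi_t).$$

There are finitely many classes. Hence, $\mathbb P^\pi$-almost surely on $E$, $\sum_te^j(\pi_t)^2<\infty$ for every $j$ with $H^j(\omega)=0$. Lemmas 4 and 5(b) also give $e^j(\pi_t)\to H^j(\omega)$ for every $j$.

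Since $\pi_t\to\delta_\omega$, the maximal expected payoff on each $A_j$ converges to its value at $\omega$. On $E$, in every sufficiently late period, we thus have $e_t=e^j(\pi_t)$ for some $j$ such that $a^j(\omega)$ is optimal at $\omega$. If $\omega\in C$, all such $j$ have $H^j(\omega)=0$, and $S$ occurs. If no optimal action is self-confirming, then $\liminf e_t>0$. The remaining parameters are ambiguous, which proves (a).

By Lemma 4, $\omega$ is almost surely a function of the infinite history. Lévy's zero–one law gives $\pi_t(B)\to\mathbf 1_B(\omega)$ $\mathbb P^\pi$-almost surely for each Borel set $B$. Together with (a), this proves the assertions of (b) under $\mathbb P^\pi$. They concern histories in $S$ only, so Lemma 1(b) transfers them to $\mathbb P^*$. ∎

*Remark 1.* Let $\mathcal A$ and $\Omega$ be finite and let $\pi$ have full support. Ba's no-trap condition requires identifiability and that every p-absorbing SCE be quasi-strict, so that its support contains all optimal actions. Lemma 6 remains valid under this condition.

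To see this, suppose $E\cap S$ had positive probability under an ambiguous $\omega$. On that event, the agent eventually follows $f$ and plays only actions that are both optimal and self-confirming at $\omega$. From some full-support posterior, a $\theta$-modeler therefore plays only these actions with positive probability under $\omega$. The same holds under $Q^*$, which agrees with $\omega$ at these actions. Mixing over them gives a p-absorbing SCE that is not quasi-strict, a contradiction.

### A.4 Examples of Smooth Families

**Lemma 7.** *(a) Let $m$ take values in $\mathbb R^k$ or $\ell^2$. Suppose that on bounded sets $m$ is Lipschitz and $|m(x')-m(x)-D_x(x'-x)|\lesssim|x'-x|^s$ for bounded linear maps $D_x$. Then $m$ and the normal family $x\mapsto\mathcal N(m(x),I)$ are $s$-smooth.*

*(b) Let $\log p_x(y)$ be twice continuously differentiable in $x$ on a compact convex subset of $\mathbb R^k$, with first and second derivatives bounded by $G(y)\ge1$. Put $\bar p=\sup_xp_x$. If $\int G^4\bar p\,d\nu<\infty$, the family is 2-smooth.*

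*Proof.* Write $\Delta=|X-\mathbb EX|$.

(a) Expanding around $\mathbb EX$ gives $|\mathbb Em(X)-m(\mathbb EX)|\lesssim\mathbb E\Delta^s$, so $m$ is $s$-smooth. Normal distributions with means $z,z'$ satisfy
$$h^2=2-2e^{-|z-z'|^2/8}. \tag{5}$$
It therefore remains to compare the mixture with the normal distribution that has the same mean. Let $W,W'$ be independent copies of $m(X)-\mathbb Em(X)$. The squared Hellinger distance is at most the chi-square divergence, which equals $\mathbb Ee^{\langle W,W'\rangle}-1$. Since $W$ is bounded and centered, this is $\lesssim(\mathbb E|W|^2)^2\lesssim\mathbb E\Delta^{2s}$.

(b) The bound $|\nabla\sqrt{p_x}|\le G\sqrt{\bar p}$ gives the Lipschitz property. Fix $y$, let $M=\mathbb EX$, and write $\mathbb Ep_X=(1+\zeta)p_M+R$, where
$$R=\mathbb E[p_X;G\Delta>1]\le\bar p\,G^4\,\mathbb E\Delta^4.$$
On $\{G\Delta\le1\}$,
$$p_X/p_M=1+\langle\nabla\log p_M,X-M\rangle+O(G^2\Delta^2).$$
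The first two terms have total expectation 1, and each is at most $G^2\Delta^2$ in absolute value on $\{G\Delta>1\}$. Thus $|\zeta|\lesssim G^2\mathbb E\Delta^2$, and
$$(\sqrt{\mathbb Ep_X}-\sqrt{p_M})^2\le2R+2\zeta^2p_M\lesssim\bar p\,G^4\,\mathbb E\Delta^4.$$
Integrate over $y$. ∎

## B Proofs of Main Results

### B.1 Proof of Theorem 1

All measures in this proof refer to the $\theta$-modeler's strategy. By Lemma 1(b), statement (ii) is equivalent to $\mathbb P^\pi(S)>0$.

**Step 1. (i)⇒(ii).** Given $\epsilon\in(0,1)$, choose $0<\eta<\min\{\epsilon,1-1/\alpha\}$. Let the competitor put weight $1-\eta$ on $\pi$ and spread weight $\eta$ evenly over the DGPs of Lemma 3. It is $2\epsilon$-close, and on every history
$$\lambda_t=1-\eta+\eta\,\ell_t^\epsilon/\ell_t(\theta)>1/\alpha.$$
A switch is therefore permanent. For small $\epsilon$, local robustness implies that with positive true probability $\lambda_t\le\alpha$ for all $t$ along the $\theta$-modeler's path. Lemma 3 gives $\mathbb P^*(S)>0$.

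**Step 2. (ii)⇒(i).** By Lévy's zero–one law, there is a date $T$ such that
$$B=\{\mathbb P^\pi(S|\mathcal F_T)>\alpha^{-1/2}\}$$
has positive $\mathbb P^\pi$-probability. Let $P'$ be the law under an $\epsilon$-close competitor. Coupling the parameters and then the outcomes shows that $P'$ and $\mathbb P^\pi$ are within $(T+1)\epsilon$ in total variation on $\mathcal F_T$.

Let $\tau$ be the first date with $\lambda_t>\sqrt\alpha$. Since $P'(\tau\le T)\ge\sqrt\alpha\,\mathbb P^\pi(\tau\le T)$,
$$\mathbb P^\pi(\tau\le T)\le\frac{(T+1)\epsilon}{\sqrt\alpha-1}.$$
Choose $\epsilon$ so that this is less than $\mathbb P^\pi(B)$. The choice does not depend on the competitor.

On $B\cap\{\tau>T\}$, Ville's inequality gives
$$\mathbb P^\pi\Big(\sup_{t\ge T}\lambda_t>\alpha\,\Big|\,\mathcal F_T\Big)\le\lambda_T/\alpha\le\alpha^{-1/2}<\mathbb P^\pi(S|\mathcal F_T).$$
So $S\cap\{\sup_t\lambda_t\le\alpha\}$ has positive $\mathbb P^\pi$-probability, and hence positive true probability. On this event the agent never switches.

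**Step 3. (ii)⇔(iii).** The policy depends only on the belief. Thus $\mathbb P^\pi(S|\mathcal F_T)$ is the subjective probability of $S$ for a $\theta$-modeler who starts from $\pi_T$. On the event $B$ of Step 2 it exceeds $1/\alpha$, so Lemma 2 gives global robustness at $\pi_T$. Since densities are positive, $\mathbb P^*(B)>0$.

Conversely, global robustness at $\pi_T$ implies local robustness there. By Step 1, $\mathbb P^*(S|\mathcal F_T)>0$ on an event of positive probability, so $\mathbb P^*(S)>0$. ∎

### B.2 Proof of Theorem 2

Under the $\theta$-modeler's strategy, $E$ is the sure event, so Lemma 6(a) gives $\mathbb P^\pi(S)=\pi(C)$. Part (ii) follows from Theorem 1. Sufficiency in parts (i) and (iii) follows from Lemma 2.

For necessity, use the switcher's strategy and let $E_0\subseteq E$ be the event that she settles on $\theta$. On $E_0$ we have $\lambda_t\le\alpha$ eventually. Suppose that the competitor gives positive weight to $Q^*$, or to each DGP of Lemma 3. Then Lemma 1(a) or Lemma 3 implies
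$$E_0\subseteq E\cap S\quad\mathbb P^*\text{-almost surely}. \tag{6}$$
If $\pi(C)=0$, Lemma 6(b) shows that every such competitor defeats $\theta$, and some of them are arbitrarily close to it. Assume from now on that $\pi(C)>0$.

**Part (i).** Suppose $\pi(C)<1/\alpha$. Choose $\eta>0$ with $(1-\eta)/\pi(C)>\alpha$. Let the competitor put weight $1-\eta$ on $\pi(\cdot|C)$ and weight $\eta$ on $Q^*$. Then
$$\lambda_t\ge(1-\eta)\,\pi_t(C)/\pi(C).$$
By (6) and Lemma 6(b), $\liminf\lambda_t>\alpha$ almost surely on $E_0$. Hence $\mathbb P^*(E_0)=0$.

**Part (iii).** Suppose $\alpha=1$ and $\pi(C)<1$. Let the competitor put weight $1-\eta-\eta^2$ on $\pi$, weight $\eta$ on $\pi(\cdot|C)$, and weight $\eta^2$ evenly on the DGPs of Lemma 3. For small $\eta$ it is $2\epsilon$-close, and almost surely on $E_0$,
$$\liminf_t\lambda_t\ge1-\eta-\eta^2+\eta/\pi(C)>1.$$
Again $\mathbb P^*(E_0)=0$. Since $\epsilon$ is arbitrary, $\theta$ is not locally robust. ∎

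### B.3 Proof of Theorem 3

**Step 1. The parameter space.** For $n\ge0$, put
$$R_n=2^{-n-2},\qquad D_n=\lfloor\Lambda(2^{-n})\rfloor,\qquad d_n=D_n-D_{n-1},$$
with $D_{-1}=0$. Then
$$\sum_nd_nR_n^{2s-2}=\infty. \tag{7}$$
For $s=1$ this holds because $\Lambda$ is unbounded. For $s>1$, divergence of the integral gives $\sum_nD_nR_n^{2s-2}=\infty$, and exchanging the order of summation shows that this sum is a constant multiple of the one in (7).

Divide the coordinates of $\ell^2$ into blocks of sizes $d_n$, omitting empty blocks. Write $x^{(n)}$ for block $n$ of $x$, and put $\beta_n=R_n/\sqrt{d_n}$. Let $\Omega$ consist of the vectors whose coordinates in block $n$ all equal $\pm\beta_n$. Let $K$ be the compact convex set in which they lie in $[-\beta_n,\beta_n]$. Under $\pi$ the signs are independent and fair.

Two parameters that agree in blocks $0,\ldots,m$ are within $2(\sum_{n>m}R_n^2)^{1/2}<2^{-m-1}$ of each other. For $2^{-m-1}<r\le2^{-m}$, this gives $\log N(r)\le D_m\log2\le\Lambda(r)$.

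**Step 2. The environment.** Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1/4]$ and to 0 on $[1,\infty)$. Define $\psi:\ell^2\to\ell^2$ by
$$\psi_n(a)=R_n^s\,\chi\big(|a^{(n)}|^2/R_n^2\big).$$

The outcome $y=(y^1,y^2)$ is a pair of real sequences with independent normal coordinates of unit variance. Its mean is $(\omega,0)$ according to the model and $(a,\psi(a))$ in truth. Let $\nu$ be the law with mean zero. The law with mean $z\in\ell^2$ has density $\exp(\langle z,y\rangle-|z|^2/2)$, where $\langle z,y\rangle$ is the limit of partial sums and is set to zero where that limit does not exist.

The payoff is $u(a,y)=2\langle a,y^1\rangle-|a|^2$. Thus $U(a,x)=2\langle a,x\rangle-|a|^2$, and the myopic action is the posterior mean $M_t$. For $\omega\in\Omega$ we have $|\omega^{(n)}|=R_n$ and so $\psi(\omega)=0$. Every parameter is therefore consistent.

By (5) and Lemma 7(a), regularity requires only a Lipschitz bound and a Taylor bound for $\psi$. The first and second derivatives of $\psi_n$ have norms $\lesssim R_n^{s-1}$ and $\lesssim R_n^{s-2}$, with constants independent of $n$. Since $\psi_n$ depends only on block $n$, $\psi$ is Lipschitz. For an increment $z$, the first-order Taylor remainder of $\psi_n$ is at most a constant times
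$$\min\{R_n^{s-1}|z^{(n)}|,\ R_n^{s-2}|z^{(n)}|^2\}\le|z^{(n)}|^s.$$
As $\sum_n|z^{(n)}|^{2s}\le|z|^{2s}$, the model is $s$-regular.

**Step 3. Convergence.** Fix a coordinate with possible values $\pm\beta$, and let $Y_t$ be the sum of its first $t$ observations. The posterior is a product measure, and the posterior mean of this coordinate is $\beta\tanh(\beta Y_t)$. For a $\theta$-modeler under $Q^*$,
$$Y_{t+1}=Y_t+\beta\tanh(\beta Y_t)+\text{standard normal noise}.$$

From any state, $|Y_{t+1}|\ge2/\beta$ with probability bounded away from zero. A normal random walk with drift $\beta\tanh1$, started at $2/\beta$, stays above $1/\beta$ and diverges with positive probability. By comparison with this walk, the conditional probability that $Y_t\to\pm\infty$ is always bounded away from zero. Lévy's zero–one law makes this event almost sure. So the posterior converges to some $\delta_\omega$, and $M_t\to\omega$ in $\ell^2$ by dominated convergence. This proves (i).

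**Step 4. Rejection.** Fix any strategy. Under $\mathbb P^\pi$, outcomes do not depend on actions and the blocks are independent. The process $|M_t^{(n)}|^2/R_n^2$ is a nonnegative submartingale, and
$$\mathbb E\,|M_t^{(n)}|^2/R_n^2=\mathbb E\tanh^2(\beta_nY_t)\le\beta_n^2t+\beta_n^4t^2.$$
At $t_n=\lfloor1/(16\beta_n^2)\rfloor$ this is at most $1/8$. By Doob's inequality, with probability at least $1/2$ the process is at most $1/4$ at all dates $t\le t_n$. On that event,
$$\sum_t\psi_n(M_t)^2\ge(t_n+1)R_n^{2s}\ge w_n:=d_nR_n^{2s-2}/16.$$

Independence and (7) give
$$\mathbb E\exp\Big(-\sum_t|\psi(M_t)|^2\Big)\le\prod_n\frac{1+e^{-w_n}}2=0.$$
Hence $\sum_t|\psi(M_t)|^2=\infty$ almost surely.

Let $E$ again be the event that the agent eventually follows $f$. On $E$, comparing the distributions of $y^2$ and using (5) gives $e_t\gtrsim|\psi(M_t)|$ for large $t$. Thus $\mathbb P^\pi(E\cap S)=0$, and Lemma 1(b) gives $\mathbb P^*(E\cap S)=0$.

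Inclusion (6) uses only Lemmas 1 and 3, so it applies here. Model $\theta$ therefore fails to persist against the true model and against the arbitrarily close competitors obtained by giving small weight to the DGPs of Lemma 3. This proves (ii).

When $s=2$, one may instead use the scalar quadratic $\psi(a)=\sum_n(R_n^2-|a^{(n)}|^2)$. Its terms are nonnegative on $K$, so $\psi(M_t)^2$ is at least the sum of their squares. Step 4 then applies with $w_n$ multiplied by $9/16$. ∎

### B.4 Proof of Proposition 1

Let $K$ be the convex hull of $\Omega$. By compactness, $g_\omega$ and $-g_{aa}$ are bounded away from zero. Equation (5) and Lemma 7(a) show that the model is 2-regular. Condition (1) holds because $N(r)\lesssim1/r$ for $r\le1$. Optimal effort is unique, so Theorem 2 applies to every prior.

Suppose $\hat b\le b^*$, and put $\Gamma(a,\omega)=g(a,\hat b,\omega)-g(a,b^*,\omega^*)$. Every zero of $\Gamma$ has $\omega\ge\omega^*$. On that region, $\Gamma$ is strictly increasing in $\omega$, and it is nondecreasing in $a$ because $g_{ab}\le0<g_{a\omega}$. Optimal effort is nondecreasing in $\omega$. Hence $\Gamma(a(\omega),\omega)$ has at most one zero, which proves (i).

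The second specification in Section 2, with the outcome measured net of cost, has $C=\Omega$. This proves (ii). ∎

### B.5 Proof of Proposition 2

Sufficiency follows from Lemmas 2 and 6(a).

For necessity, suppose $\pi(C)<k/\alpha$. If $\pi(C)=0$, any list containing the true model defeats $\theta$, by (6) and Lemma 6(b). Otherwise, since $\pi$ has no atoms in $C$, split $C$ into Borel sets $C_1,\ldots,C_k$ of equal mass. Choose $\eta>0$ with $(1-\eta)k/\pi(C)>\alpha$. Let competitor $i$ put weight $1-\eta$ on $\pi(\cdot|C_i)$ and weight $\eta$ on $Q^*$.

The largest Bayes factor is at least
$$(1-\eta)\,\frac{k}{\pi(C)}\,\max_i\pi_t(C_i).$$
By (6) and Lemma 6(b), it eventually exceeds $\alpha$ almost surely on the event that the agent settles on $\theta$. That event therefore has probability zero. ∎
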